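# Where Should the Deep Block Go? A Min-Cut Law for Autoregressive Flows in the Parallel Query Model

Claude

*Autonomous unpublished manuscript*

## Abstract

STARFlow puts most of its layers in the autoregressive block next to the prior. We ask how much depth such an allocation is guaranteed to deliver. We work in the parallel query model, where a layer is one round of calls to a black-box function, and our targets are dequantized discrete flows with one-layer blocks. For every allocation of layers to blocks, we determine to within one layer the largest depth at which all such targets can be matched. The answer is a minimum over cuts, each of which deletes one block. The construction uses affine blocks with alternating orders, one extra query-free block and high-precision tokens. The converse holds relative to a random oracle, for arbitrary token-wise bijections and any polynomial number of queries and trained bits. In this worst-case sense, the position next to the prior is a worst position for the deepest block. With five two-layer blocks, no polynomial depth in that position matches a certain 12-layer coupling flow, and the loss is asymptotically at least half a bit per token. Exchanging the last two blocks of STARFlow's 28-layer profile makes the loss exponentially small.

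## 1 Introduction

A stack of autoregressive flows (AFs) must divide its layers among its blocks. TARFlow (Zhai et al., 2024) divides them equally. STARFlow (Gu et al., 2025) uses five two-layer blocks followed by one deep block next to the prior, and interprets these as a tokenizer and a Gaussian language model. Universality theorems do not compare the two designs, because they allow every conditioner to be as large as needed.

We ask: **can depth in one block make up for depth missing from the others?** To obtain unconditional bounds, we count depth in rounds of calls to a black-box function, as is standard in the study of sequential work.

Let the blocks have depths $l_1,\dots,l_T$, listed from data to prior, and let there be $D$ tokens. For targets generated by discrete coupling flows with one-layer blocks, we show that the depth the stack can always match is, to within one layer,

$$\min_{k}\Big\{\sum_{t<k}l_t+(D-1)\sum_{t>k}l_t\Big\}.$$

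The depth $l_k$ does not appear in the $k$-th term. The reason is that inverting a flow reverses the order of its blocks but does not reverse the computation *inside* a block. A hard target forces the encoder and the sampler to visit its layers in opposite orders, so two consecutive layers cannot be left to a single block.

The formula gives (1) a limit on what an autoregressive prior can do behind a shallow invertible tokenizer, (2) a separation between stacks that differ only in the order of two blocks, and (3) the optimal allocation of a layer budget for these targets.

## 2 Preliminaries

### 2.1 Autoregressive Flows with a Depth Profile

Let $H$ be a function from a finite set to $\{0,1\}^n$. A *round* is a batch of simultaneous queries to $H$. The *depth* of a computation is its number of rounds. Other computation is free, and all maps are Borel.

A *block* of depth $l$ fixes an order of the $D\ge3$ real tokens and sets $y_d=g_d(x_d;x_{<d})$. Here $g_d(\cdot\,;x_{<d})$ is a bijection of $\mathbb R$, selected by a deterministic *conditioner* that reads $x_{<d}$ and uses at most $l$ rounds. The first token's bijection is fixed and uses no queries. The block is *affine* if $y_d=(x_d-\mu(x_{<d}))/\sigma(x_{<d})$ with $\sigma>0$.

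A stack $f=f^T\circ\cdots\circ f^1$ has *profile* $\boldsymbol l=(l_1,\dots,l_T)$, the list of its block depths. Its model distribution $q$ is the law of $f^{-1}(z)$ for $z\sim\mathcal N(0,I)$. We call $f$ the *encoder* and $f^{-1}$ the *sampler*. Write

$$\Delta=D-1,\qquad L=\sum_t l_t,\qquad A_k=\sum_{t<k}l_t,\qquad B_k=\sum_{t>k}l_t .$$

An *$(S,Q)$-architecture* is a family of stacks $f_\theta$, $\theta\in\{0,1\}^S$, with a common profile and at most $Q$ queries per evaluation. The family is fixed before $H$. The weights $\theta$ may depend on $H$ arbitrarily, which accounts for any training procedure.

### 2.2 Target Distributions

Our targets, called *teachers*, are discrete flows (Tran et al., 2019; Hoogeboom et al., 2019) on $M\ge n$ bits. A teacher block of *order* $r\ge1$ splits the bits into groups $u_0,\dots,u_r$ and performs the simultaneous updates

$$u_j\mapsto u_j\oplus\phi_j(u_0,\dots,u_{j-1}),\qquad 1\le j\le r.$$

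It then applies a fixed permutation of the bits. Its depth, taken to be at least one, is the largest number of rounds used by a $\phi_j$. Order $r=1$ gives coupling layers, and $r=D-1$ gives blocks with as many autoregressive steps as the model's.

A teacher $F$ of depth $R$ is a composition of blocks of order $r$ with total depth $R$. It is *flat* if every block has depth one. Its distribution $p$ is the law of

$$x=\iota(s(m))+\xi,\qquad s(m)=F^{-1}(0^{M-n},m),\qquad m\sim\mathrm{Unif}\{0,1\}^n .$$

Here $\iota:\{0,1\}^M\to\{0\}\times\mathbb Z^{D-2}\times\{0\}$ is any fixed injection. The dequantization noise $\xi\in(-\frac12,\frac12)^D$ is independent of $m$ and has independent coordinates. We take $\xi_1$ uniform. For $d\ge2$, we take $2\rho\,\xi_d$ to be a standard Gaussian truncated to $(-\rho,\rho)$, where $\rho=\sqrt{2n}$. Only the construction uses this particular noise law.

The *random teacher* is the following flat teacher on $r+1$ words of $n$ bits. Block $i$ maps $u^i=(u^i_0,\dots,u^i_r)$ to $u^{i+1}$ by

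$$u^{i+1}_r=u^i_0,\qquad u^{i+1}_{r-j}=u^i_j\oplus H(i,j,u^i_{j-1})\quad(1\le j\le r),\tag{1}$$

where $H$ is uniformly random. For $r=1$ this is a Feistel network.

## 3 The Min-Cut Law

Define the *effective depth* of a profile by

$$\kappa_r(\boldsymbol l)=\min_{1\le k\le T}\Big\{A_k+\Big\lfloor\frac{\Delta B_k}{r}\Big\rfloor\Big\}.$$

Prepending a block of depth zero does not change $\kappa_r$.

### 3.1 Why Can a Deep Block Not Replace the Others?

> **Proposition 1.** Fix an $(S,Q)$-architecture with profile $\boldsymbol l$. Let $p$ come from the random teacher of order $r$ and depth $R\ge\kappa_r(\boldsymbol l)+2$. Suppose that
> $$\varepsilon:=3(S+n+1)(Q+rR+1)^3\,2^{-n}<1.$$
> With probability at least $1-2^{1-n}$ over $H$, every $\theta$ satisfies
> $$\mathrm{TV}(p,q_\theta)\ge1-2\varepsilon,\qquad \mathrm{KL}(p\,\|\,q_\theta)\ge(1-\varepsilon)\ln\frac1\varepsilon-\ln2 .$$

If $S,Q,r,R$ are polynomial in $n$, the KL bound is $n\ln2-O(\log n)$.

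*Sketch of Proof.* On typical data, the encoder can reach the teacher's layers only in the order $1,2,\dots$. To produce data it has not memorized, the sampler must visit them in the order $R,R-1,\dots$. The blocks before $k$ reach at most $A_k$ layers, and the blocks after $k$ complete at most $\lfloor\Delta B_k/r\rfloor$. If two layers remain, block $k$ must visit them in both orders. But it can be run with the same sequence of queries in both directions. The full proof is in Appendix A.1. □

### 3.2 Attaining the Bound

> **Proposition 2.** Let $F$ be a teacher of order $r$ and depth $R\ge1$. Suppose that $F$ is flat and $R\le\kappa_r(\boldsymbol l)$, or that $F$ is arbitrary and $2R\le\kappa_r(\boldsymbol l)$. Then some stack of affine blocks with alternating orders and profile $(0,l_1,\dots,l_T)$ satisfies, for every $H$,
> $$\mathrm{KL}(p\,\|\,q)\le(2D+4n)\,2^{-n}.$$
> Its number of queries is polynomial in $D,T,r,R$ and the teacher's number of queries.

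*Sketch of Proof.* Following Bennett (1973), the encoder writes down the teacher's intermediate states and later erases them. A block of depth $l$ computes $l$ further teacher layers. At the same time, it erases up to $\Delta l$ sampling steps by working from $\Delta$ checkpoints in parallel. It erases only states written by earlier blocks, and this delay produces the minimum over $k$. The full proof is in Appendix A.2. □

For flat teachers, only the single depth $R=\kappa_r+1$ is left undecided.

## 4 Applications

### 4.1 Placing the Deep Block

> **Proposition 3.** For $r\le D-1$ we have $\kappa_r(\boldsymbol l)\ge L-\max_tl_t$. Equality holds if $r=D-1$, and also if a deepest block is next to the prior.

*Proof.* Since $\lfloor\Delta B_k/r\rfloor\ge B_k$, the $k$-th term of $\kappa_r$ is at least $L-l_k$. It equals $L-l_k$ when $r=\Delta$ or $k=T$. □

Thus, among all orderings of given blocks, putting the deepest one next to the prior minimizes effective depth. The table lists profiles with $L=28$, for $D\ge28$.

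| Profile, from data to prior | $\kappa_1$ | $\kappa_{D-1}$ |
|---|---|---|
| STARFlow: $(2,2,2,2,2,18)$ | 10 | 10 |
| Last two blocks exchanged: $(2,2,2,2,18,2)$ | 26 | 10 |
| Balanced: $(5,5,5,5,4,4)$ | 24 | 23 |
| $(0,0,0,0,27,1)$ | 27 | 1 |

**A separation by order alone.** Take the random teacher with $r=1$ and $R=12$. Let $D=2n+2$, and store one bit in each interior token. This target can be sampled in 12 rounds, and its density can be evaluated in 12 rounds.

- The profile $(2,2,2,2,2,l)$ has $\kappa_1=10$ for every $l\ge2$. For polynomial $S$ and $Q$, Proposition 1 gives $\mathrm{KL}\ge n\ln2-O(\log n)$ with high probability. Treating the bits as independent fair coins gives exactly $n\ln 2$, so the model captures almost none of the structure.
- The profile $(2,2,2,2,18,2)$ achieves $\mathrm{KL}=O(n2^{-n})$ for $n\ge4$. Use its first block as the query-free block of Proposition 2, and note that $\kappa_1(2,2,2,18,2)=24$.

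The failure is not caused by Gaussian conditionals. Proposition 1 lets the last block apply any token-wise bijection, so it covers autoregressive priors with arbitrary positive conditional densities selected by the conditioner.

### 4.2 Allocating a Layer Budget

> **Proposition 4.** Over profiles of $T$ nonnegative integers with sum $L$,
> $$\max\kappa_{D-1}=L-\Big\lceil\frac LT\Big\rceil,\qquad \max\kappa_1=L-\Big\lceil\frac{L}{1+\Delta+\dots+\Delta^{T-1}}\Big\rceil .$$

*Proof.* The first identity follows from Proposition 3. For the second, put $B_0=L$, so that $A_k=L-B_{k-1}$. Then $\kappa_1\ge L-\delta$ holds exactly when $B_{k-1}\le\delta+\Delta B_k$ for all $k$. Since $B_T=0$, this forces $L\le\delta\sum_{j<T}\Delta^j$. Conversely, for any integer $\delta$ satisfying that inequality, the recursion $B_{k-1}=\min\{L,\delta+\Delta B_k\}$ defines a suitable profile. □

Equal blocks are therefore optimal against flat teachers of order $D-1$. Against flat coupling teachers, an optimal profile grows geometrically *away* from the prior until the budget is spent.

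## 5 Related Work

**Expressivity of flows.** Teshima et al. (2020) and Draxler et al. (2024) prove universality for coupling flows. Koehler et al. (2021) show that three affine couplings are universal in Wasserstein distance. We borrow their device of storing information in a coordinate's coarse digits. They also prove a depth lower bound governed by the total parameter count, which does not distinguish allocations of a fixed budget. To our knowledge, no earlier result characterizes the effect of the depth profile.

**Limits of autoregressive models.** Lin et al. (2021) show, under complexity assumptions, that efficiently scored distributions need not have efficient conditionals. Arnon et al. (2026) prove cryptographic limits on sequential samplers with little private state. These results concern a prescribed token sequence. A learned invertible tokenizer, as in STARFlow or JetFormer (Tschannen et al., 2024), can change that sequence. Proposition 1 holds for every tokenizer built from blocks of the given depths, and Proposition 2 identifies the depth at which the obstruction ends.

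**Reversible computation and random oracles.** Computing and then erasing is due to Bennett (1973), and Blocki et al. (2022) study a parallel pebbling version. The closest precedent we know for our lower bound is Frank and Ammer (2017), who run a reversible machine in both directions along an oracle chain to bound its space. The parallel random oracle model follows Alwen and Serbinenko (2015). Lemmas 2 and 3 adapt standard hash-chain arguments (see Cohen and Pietrzak, 2018). We handle trained weights by the multi-instance method for advice (Impagliazzo and Kabanets, 2010; Chung et al., 2020). The new ingredients are the ordering obstruction of Lemma 1 and the schedule that matches it.

## 6 Conclusion and Limitation

In the parallel query model, the depth that an AF stack can always match is a minimum over cuts. This holds to within one layer for flat discrete teachers, and to within about a factor of two for general discrete teachers. Once the block next to the prior is the deepest, adding layers to it does not increase effective depth for any $r\le D-1$.

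These are worst-case statements about a black-box model. They are not lower bounds for oracle-free Transformers, and they do not contradict STARFlow's gains on images, since a deep final block can help on particular targets. The construction stores long strings in single tokens, which soft clipping would prevent, and its query-free bookkeeping is not charged as depth. We have not tested whether placing a shallow block between the deep block and the prior helps in practice.

## Appendix A: Derivations

### A.1 Proof of Proposition 1

Put $N=rR$ and $W=Q+N+1$. For a message $m$, let $u^1=s(m),\dots,u^{R+1}=(0,\dots,0,m)$ be the states in (1). The *path* of $m$ consists of the queries $w_{i,j}=(i,j,u^i_{j-1})$. We call $i$ the *level* of $w_{i,j}$.

Number the pairs $(i,j)$ by $\nu=r(R-i)+j$, and write the path as $w_\nu=(\nu,y_\nu)$ for $1\le\nu\le N$. Let $y_{N+1}=u^1_r$. Inverting (1) gives

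$$y_1=m,\qquad y_{\nu+1}=H(\nu,y_\nu)\oplus\begin{cases}0,&i=R,\\ y_{\nu-2j+1},&i<R.\end{cases}\tag{2}$$

We use two properties of a run of an algorithm.

- The run is *forward-ordered* for $m$ if each path query it makes at a level $i\ge2$ is preceded, in a strictly earlier round, by a path query at level $i-1$.
- The run is *backward-ordered* for $m$ if it makes all of $w_1,\dots,w_N$, and their first occurrences lie in strictly increasing rounds.

Fix $k$ attaining the minimum in $\kappa_r$. Run the sampler through blocks $T,\dots,1$, token by token, so that block $t$ takes $\Delta l_t$ rounds. In the encoder, run block $k$ token by token in the same way. Run the conditioners of each other block $t$ in parallel, in $l_t$ rounds.

If the sampler outputs $x$, then every conditioner receives the same input as when the encoder is run on $x$. Hence each block makes the same set of queries in the two runs, and block $k$ makes the same *sequence of rounds*.

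**Lemma 1.** For no $x$ and $m$ is the encoder's run on $x$ forward-ordered while the sampler's run producing $x$ is backward-ordered.

*Proof.* Suppose both hold. Put $\beta=\lfloor\Delta B_k/r\rfloor$ and $i=R-\beta$, so that $i\ge A_k+2$.

A forward-ordered run cannot reach level $j$ before round $j$. The blocks before $k$ use $A_k$ encoder rounds, so they make no path query at level $i-1$ or $i$.

A backward-ordered run cannot make $w_\nu$ before round $\nu$. The query $w_{i,r}$ has index $r(\beta+1)>\Delta B_k$, and the path queries at level $i-1$ have larger indices. The blocks after $k$ therefore make none of these queries.

The sampler makes all of them, so they occur in block $k$. There, $w_{i,r}$ precedes every path query at level $i-1$. The encoder runs block $k$ in the same order, so it reaches level $i$ before level $i-1$. This is a contradiction. □

In the next two lemmas, $H$ is uniform conditioned on its values at a set of at most $P$ *fixed points*. The algorithms may use independent randomness and make at most $Q$ queries.

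**Lemma 2.** An algorithm given $s(m)$, for uniform $m$, fails to be forward-ordered with probability at most $(P+RQ)2^{-n}$.

*Proof.* Consider a planted experiment. Draw $y_1,\dots,y_{N+1}$ independently and uniformly. Independently draw $H'$ from the conditioned law, and overwrite it at $w_1,\dots,w_N$ so that (2) holds. The real and planted experiments give equal probability to each outcome whose path avoids the fixed points. The planted path meets a fixed point with probability at most $P2^{-n}$. So the two experiments are within $P2^{-n}$ in total variation.

In the planted experiment, let $h_{i,j}$ be the answer to $w_{i,j}$. The string $s=s(m)$ and the answers $h_{i,j}$ with $i<R$ together comprise $N+1$ words. By (1), they determine all the $y_\nu$. They are thus a bijective image of the $y_\nu$, so they are independent, uniform, and independent of $H'$.

For $2\le i\le R$, let $G_i$ be the run on $s$ in which $H'$ is overwritten only at levels at most $i-2$. This run depends only on $s$, $H'$, the algorithm's randomness and the answers at those levels. The argument of $w_{i,j}$ is

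$$u^{i-1}_{r-j+1}\oplus h_{i-1,r-j+1},$$

which is uniform given those data. So $G_i$ makes a level-$i$ path query with probability at most $Q2^{-n}$.

Suppose the actual run is not forward-ordered. Take the first round containing a violation, say at level $i$. No earlier round contains a path query at level $i-1$ or above. The run therefore agrees with $G_i$ through the queries of this round. A union bound over $i$ finishes the proof. □

**Lemma 3.** Let $X$ be the set of $m$ for which $(1,m)$ is a fixed point. Consider an algorithm with no input. The probability that it outputs $s(m)$ for some $m\notin X$, without being backward-ordered for $m$, is at most $W^2(P+W)2^{-n}$.

*Proof.* List the queries within each round in decreasing order of $\nu$. If the algorithm outputs a string $s$, append the dummy query $(N+1,\text{last word of }s)$, followed by the $N$ queries that evaluate $F(s)$. There are at most $W$ queries in all. Extend every path by $w_{N+1}=(N+1,y_{N+1})$.

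Sample $H$ lazily, and call a point *known* if it is fixed or has been queried. A query *advances* $m\notin X$ if it equals $w_\nu(m)$ for some $\nu\le N$, it is unknown, and $w_1(m),\dots,w_{\nu-1}(m)$ are known. By (2), this is determined before the answer is drawn, and $y_{\nu+1}(m)$ is then uniform.

Call it a *collision* if $w_{\nu+1}(m)$ is already known. This has conditional probability at most $(P+W)2^{-n}$. A query advances at most $W$ messages, because each of them has had $(1,m)$ queried by then. So the probability of any collision is at most $W^2(P+W)2^{-n}$.

Suppose there is no collision and $s=s(m)$ with $m\notin X$. All of $w_1(m),\dots,w_{N+1}(m)$ are eventually queried, and $w_1(m)$ is initially unknown. By induction on $\nu$, the first query to $w_\nu(m)$ advances $m$, and $w_{\nu+1}(m)$ is unknown at that time. The first occurrences are therefore in increasing order.

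The dummy query precedes the evaluation of $F(s)$, so the algorithm itself made $w_1,\dots,w_N$. By our ordering within rounds, it first made them in strictly increasing rounds. □

**Trained weights.** Set

$$K=S+n,\qquad P=KW,\qquad \varepsilon_0=(K+1)W^32^{-n}=\varepsilon/3 .$$

The bounds of Lemmas 2 and 3 are both at most $\varepsilon_0$. Say that the sampler outputs the string $s$ when its sample lies in $\iota(s)+(-\frac12,\frac12)^D$.

For fixed $H$ and $\theta$, let $\alpha_\theta$ be the probability that the encoder's run on $x\sim p$ is not forward-ordered for the message of $x$. Let $b_\theta(m)$ be the probability that the sampler outputs $s(m)$ without being backward-ordered for $m$. To discount memorized messages, define

$$\gamma_\theta=\min_{|X|\le P}\ \sum_{m\notin X}b_\theta(m).$$

Fix $\theta$, and repeat the encoder experiment $K$ times with the same uniform $H$ and fresh randomness. Each repetition, including the generation of $x$, uses at most $W$ queries, and its transcript determines whether it is forward-ordered. Given the earlier transcripts, $H$ is uniform outside at most $P$ fixed points. Lemma 2 then gives $\mathbb E_H\,\alpha_\theta^K\le\varepsilon_0^K$.

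Repeat the sampler experiment in the same way, evaluating $F$ on each output string. Call a repetition a success if it outputs some $s(m)$, is not backward-ordered for $m$, and $(1,m)$ was not queried in an earlier repetition. Success is determined by the transcripts so far. Given $H$ and the past, its probability is at least $\gamma_\theta$. Given only the past transcripts, its probability is at most $\varepsilon_0$ by Lemma 3. Hence $\mathbb E_H\,\gamma_\theta^K\le\varepsilon_0^K$.

By Markov's inequality and a union bound, $\alpha_\theta,\gamma_\theta\le2\varepsilon_0$ for all $\theta$, except with probability $2\cdot2^S2^{-K}=2^{1-n}$.

**A distinguishing event.** Fix such an $H$ and any $\theta$, and let $X$ attain the minimum in $\gamma_\theta$. Let $E$ be the set of $x$ that lie in the cell of some $s(m)$ with $m\notin X$, and on which the encoder is forward-ordered for $m$. Then

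$$p(E)\ge1-2\varepsilon_0-P2^{-n}\ge1-\varepsilon .$$

Lemma 1 gives $q_\theta(E)\le\gamma_\theta\le\varepsilon$, which proves the total variation bound. By data processing,

$$\mathrm{KL}(p\|q_\theta)\ge p(E)\ln\frac1{q_\theta(E)}-\ln2\ge(1-\varepsilon)\ln\frac1\varepsilon-\ln 2.\qquad\square$$

### A.2 Proof of Proposition 2

**Step 1: Ladders.** A *ladder of height $h$* is a sequence of strings $c_0,\dots,c_{rh}$, depending on $m$ and $H$, with $c_0=s(m)$ and $c_{rh}=m$ up to zero padding. It must satisfy two rules.

- *Down:* one round computes $c_{\nu-1}$ from $c_\nu$.
- *Up:* one round computes $c_{ri+1},\dots,c_{r(i+1)}$ from $c_{ri}$.

A flat teacher has a ladder of height $R$. Let $c_{ri}$ be the state after block $i$. For $1\le j\le r$, obtain $c_{ri-j}$ from it by undoing the permutation and restoring groups $1,\dots,j$. A down step evaluates one $\phi_j$, and an up step evaluates all of them in parallel.

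An arbitrary teacher has a ladder of height $2R$. Evaluating $F$ takes $R$ rounds, evaluating $F^{-1}$ takes $rR$ rounds, and the two make the same queries. For $\nu\le rR$, let $c_\nu$ consist of $s(m)$ and the answers from the first $\lceil\nu/r\rceil$ rounds of $F$. For $\nu>rR$, let it consist of $m$ and the answers from the first $2rR-\nu$ rounds of $F^{-1}$. Each move either discards answers or performs one more round. At the midpoint, the two complete transcripts determine each other without queries.

In both cases we have a ladder of height $h\le\kappa_r$. Put $N=rh$, so that

$$rA_k+\Delta B_k\ge N\quad\text{for all }k.\tag{3}$$

In particular, $T\ge2$.

**Step 2: The schedule.** Set $a_0=e_0=0$ and

$$a_t=\min\{N,\ a_{t-1}+rl_t\},\qquad e_t=\min\{a_{t-1},\ e_{t-1}+\Delta l_t\}.$$

These record how far the ladder has been computed and erased. Both sequences are nondecreasing, and $r$ divides each $a_t$. Unrolling the second recursion gives

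$$e_T=\min\Big\{\Delta L,\ \min_k\,(a_{k-1}+\Delta B_k)\Big\},\qquad a_{k-1}=\min\{N,rA_k\}.$$

By (3), every term in the formula for $e_T$ is at least $N$. Since $e_T\le a_{T-1}\le N$, we get $e_T=a_{T-1}=N$.

**Step 3: The layout.** A token *holds* a list of strings if it equals a fixed integer encoding of the list plus its original noise $\xi_d$. Conditioners read earlier tokens by rounding. A conditioner that can compute both the old and the new content of its token can replace one by the other with a shift, leaving the noise unchanged.

Let block $T$ use the order $1,\dots,D$, and let the orders alternate. Within each block, number the positions $0,\dots,\Delta$ in that block's order. Write $c[e,a]=(c_e,\dots,c_a)$. At the input of each block $t\ge2$, we maintain the following layout.

- Position $0$ holds $c[e_t,a_{t-1}]$.
- Position $d$, for $0<d<\Delta$, holds the checkpoint $c_{\nu_d}$, where $\nu_d=\max\{e_{t-1},\,e_t-dl_t\}$.
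- Position $\Delta$ holds $c[e_{t-1},a_{t-2}]$.

The same formula gives $\nu_0=e_t$ and $\nu_\Delta=e_{t-1}$.

The initial query-free block reads $c_0$ from the interior tokens and writes it in its last token. At the input of block 1, position $0$ therefore holds $c[e_1,a_0]=c_0$. The contents of the other positions are query-free functions of $c_0$.

**Step 4: One block.** We check that each conditioner of block $t$ can compute its old and new contents in $l_t$ rounds. The two computations run in parallel.

*Old contents.* For $t=1$, no queries are needed. For $t\ge2$, a position $0<d<\Delta$ reads $c_{\nu_{d-1}}$ from the preceding position and takes at most $l_t$ down steps. Position $\Delta$ reads all of $c_{\nu_0},\dots,c_{\nu_{\Delta-1}}$ and descends from them simultaneously, which yields $c[e_{t-1},e_t]$. Together with position $0$, this gives $c[e_{t-1},a_{t-1}]$, which contains its old content.

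*New contents, for $t<T$.* Position $0$ contains $c_{a_{t-1}}$, so at most $l_t$ up steps give every conditioner $c[e_t,a_t]$. This contains everything required at positions $0,\dots,\Delta-1$ of block $t+1$, which are the present positions $\Delta,\dots,1$. The present position $0$ is left unchanged. It becomes position $\Delta$ and already holds the required list $c[e_t,a_{t-1}]$.

This maintains the layout. Each conditioner takes $O(N)$ ladder steps, which gives the claimed query count.

**Step 5: Reaching the Gaussian.** Since $e_T=a_{T-1}=N$, position $0$ of block $T$ needs to hold only $m$. This position is token 1, whose noise is uniform. Partition $(-\rho,\rho)$ into $2^n$ intervals $I_m$ of equal Gaussian mass. Modify block $T-1$ so that, instead of writing $m$ as an integer, it maps the unit interval around the old content of token 1 affinely onto $I_m$.

Block $T$ reads $m$ from the interval containing token 1 and leaves that token unchanged. From every other token, it subtracts the old content and then multiplies by $2\rho$. On malformed inputs, the conditioners return $\mu=0$ and $\sigma=1$. Every block is thus an affine autoregressive bijection of $\mathbb R^D$.

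For $x\sim p$, the coordinates of $z=f(x)$ are independent. Let $Z\ge1-e^{-n}$ be the Gaussian mass of $(-\rho,\rho)$. For $d\ge2$, $z_d$ is a truncated Gaussian, whose divergence from $\mathcal N(0,1)$ is $-\ln Z\le2e^{-n}$.

Let $\varphi$ be the standard Gaussian density. By the mean value theorem, the density of $z_1$ on $I_m$ equals $\varphi(\zeta)/Z$ for some $\zeta\in I_m$. Its log-ratio to $\varphi$ there is at most $-\ln Z+\rho|I_m|$. The average of this bound over $m$ is $-\ln Z+2\rho^22^{-n}$. Since KL is invariant under bijections,

$$\mathrm{KL}(p\|q)\le2De^{-n}+4n2^{-n}\le(2D+4n)2^{-n}.\qquad\square$$
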